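# Asymptotically best free disposal approximation of nonconvex multiobjective problems and the covering density of simplices

Claude

*Autonomous unpublished manuscript*

**Abstract** For a problem with $n$ objectives and an arbitrary compact outcome set, we consider the least error, in volume or in Hausdorff distance, of a free disposal polyhedron with $N$ generators or $N$ cuts. We prove that $N^{1/(n-1)}$ times this error converges to a universal constant times a power of an explicit integral. When the integral is positive, we also find the limit distribution of the optimal points. The constants are computed exactly for three objectives. The Hausdorff constant is determined by the translative covering density of the $(n-1)$-simplex, and we show that this density exceeds $n/e$, which is within a logarithmic factor of Rogers' upper bound. For the volume, random patterns are shown to become optimal as $n\to\infty$, and two batches of exactly solved scalar problems come arbitrarily close to the limit.

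**Keywords** Nonconvex multiobjective problem · Free disposal polyhedron · Hypervolume · Covering density

**AMS Subject Classification** 90C29 · 52C17 · 41A44

## 1 Introduction

Let $n\ge2$ and $d=n-1$. Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the maximum norm, and $\Lambda=\{\lambda\in\mathbb R^n_+:\sum_i\lambda_i=1\}$. We study the problem

$$\text{Max } f(x)\quad\text{subject to } x\in X, \tag{VP}$$

assuming only that $A=f(X)$ is a nonempty compact subset of $\mathbb R^n_+$. Put $D=A-\mathbb R^n_+$ and call $\operatorname{bd}D$ the *frontier*. The weakly efficient values of (VP) are the points of $A\cap\operatorname{bd}D$, and the free disposal hull of $A$ is $A^\diamond=D\cap\mathbb R^n_+$.

Gourion and Luc [11] generate weakly efficient solutions by cutting orthants out of the box $[0,\alpha^0]$, where $\alpha^0$ is the ideal point. Such a method produces two polyhedra,

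$$P^\diamond\ \subseteq\ A^\diamond\ \subseteq\ O(V):=[0,\alpha^0]\setminus(V+\operatorname{int}\mathbb R^n_+).$$

The inner one has a finite set of *generators* $P\subseteq A\cap\operatorname{bd}D$, and the outer one has a finite set of *cuts* $V\subseteq\operatorname{bd}D$. For either polyhedron, let $\operatorname{err}_1$ be the volume of its symmetric difference with $A^\diamond$, and let $\operatorname{err}_\infty$ be its Hausdorff distance to $A^\diamond$. For $P^\diamond$ these are the hypervolume deficit and the additive $\epsilon$-indicator, the two standard quality measures (see [24]). We ask how small they can be with $N$ points, and where the points should be placed.

The paper [11] proves convergence, and its sequel [12] discusses rates, mainly for two objectives. The paper [18] shows that $O(\epsilon^{-d})$ points give accuracy $\epsilon$, and [7] studies the computation of small sets of this kind. Sharp results mostly concern two objectives. In [2] the limit density of hypervolume-optimal points is derived for a smooth curve, and [4,9] compare these points with best $\epsilon$-approximations. For three objectives, [1] obtains first structural results, and [21] shows that the usual simplex grid is not always optimal even on a plane. The paper [28] finds the optimal additive error for a benchmark front with many objectives. To our knowledge, neither the asymptotic error nor the optimal distribution has been determined for general frontiers with $n\ge3$.

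Our purpose is to determine both, without convexity or smoothness. The frontier has a unit normal $\nu\ge0$ almost everywhere with respect to its surface measure $\mathcal H^d$. Define measures on it by

$$\mu_1=(\nu_1\cdots\nu_n)^{1/n}\,\mathcal H^d,\qquad \mu_\infty=\frac{\nu_1\cdots\nu_n}{(\nu_1+\dots+\nu_n)^d}\,\mathcal H^d,$$

and let $\Omega_p(A)$ be the total mass of $\mu_p$. Throughout the paper $p\in\{1,\infty\}$. We prove the following.

1. The least error with $N$ generators, and also with $N$ cuts, is
$$\big(c_{d,p}\,\Omega_p(A)^{1/p+1/d}+o(1)\big)N^{-1/d},$$
where $c_{d,p}$ does not depend on $A$. If $\Omega_p(A)>0$, the optimal points have limit distribution $\mu_p/\Omega_p(A)$ (Theorem 4.3).
2. For three objectives, $c_{2,1}=5/(3\sqrt3)$ and $c_{2,\infty}=\sqrt3$, and one lattice attains both (Theorem 2.1).
3. The number $\theta_d=c_{d,\infty}^d/d!$, which is the translative covering density of the $d$-simplex, exceeds $(d+1)/e$ (Theorem 2.2).
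4. As $d\to\infty$, $c_{d,1}^d/d!\to e^{-\gamma}$, where $\gamma$ is Euler's constant. This is the value given by independent random points (Corollary 2.4).
5. For the volume, a method solving at most $N$ scalar problems in two batches comes arbitrarily close to the optimal limit (Theorem 4.5).

The third result is of independent interest. Rogers [20] proved $\theta_d\le d\ln d+d\ln\ln d+5d$ for $d\ge3$, and Januszewski [16] proved $\theta_2=3/2$, which is equivalent to $c_{2,\infty}=\sqrt3$. In general dimension, the best earlier lower bound we know is $1+2^{-3d-7}$, for lattice coverings only [26]. For tetrahedra we obtain $27/16$. Earlier bounds were about $1.001$ for translative coverings [17] and $25/18$ for lattice coverings [10], and a covering of density $125/63$ exists [8].

The scheme of reducing to a flat model and then optimizing a density comes from quantization [27] and from the approximation of smooth convex bodies [13]. Here the frontier is only Lipschitz, and a generator can act at long range where the normal degenerates. The integral $\Omega_1$ has appeared before, in the expected number of efficient points of a random sample [15].

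Section 2 treats flat frontiers and the constants. Section 3 expresses the errors through scalar problems and proves the lower estimate. Section 4 contains the main theorem and the method, and Section 5 gives examples.

## 2 Approximation of a flat frontier

Let $\Delta=\{s\in\mathbb R^d_+:\sum_i s_i\le1\}$. A *pattern* $\Pi$ is a nonempty finite union of cosets of a full-rank lattice in $\mathbb R^d$. Its density $\rho=\rho(\Pi)$ is its number of points per unit volume. Let $u_\Pi(t)$ be the proportion of $\mathbb R^d$ not covered by $\Pi+t\Delta$. Since this set is closed, $u_\Pi(t)=0$ exactly when it is all of $\mathbb R^d$. Define

$$c_1(\Pi)=\rho^{1/d}\int_0^\infty u_\Pi(t)\,dt,\qquad c_\infty(\Pi)=\rho^{1/d}\inf\{t:u_\Pi(t)=0\},\qquad c_{d,p}=\inf_\Pi c_p(\Pi).$$

The numbers $c_p(\Pi)$ are invariant under positive dilations. Periodic coverings suffice to define the translative covering density [20, Chap. 1], so that density is $\theta_d=c_{d,\infty}^d/d!$. Comparing volumes gives

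$$u_\Pi(t)\ge1-M(t),\qquad M(t):=\rho t^d/d!. \tag{1}$$

Hence $c_{d,p}>0$. For $d=1$ the pattern $\mathbb Z$ attains (1) on $[0,1]$, so $c_{1,1}=1/2$ and $c_{1,\infty}=1$.

For three objectives, one lattice is optimal for all $t$ at once. The proof uses the sweep familiar from hypervolume computation [3]; see also [5]. Staircases were applied to triangle coverings in [23], and L-shaped lattice tiles go back to [25].

**Theorem 2.1** *Every pattern of density one in $\mathbb R^2$ satisfies*

$$u_\Pi(t)\ge\begin{cases}1-t^2/2,&0\le t\le2/\sqrt3,\\ (\sqrt3-t)^2,&2/\sqrt3\le t\le\sqrt3.\end{cases}$$

*Equality holds throughout for $\Pi^*=3^{-1/2}\{z\in\mathbb Z^2:z_1\equiv z_2 \pmod 3\}$. Consequently $c_{2,1}=5/(3\sqrt3)$ and $c_{2,\infty}=\sqrt3$.*

*Proof* We first show that, for a set $Z$ of $k$ points, the function $\operatorname{area}(Z+t\Delta)+kt^2$ is convex in $t\ge0$.

Order $Z$ by nonincreasing $z_1+z_2$. Let $S_z$ be the quadrant $z+\mathbb R^2_+$ with the quadrants of all earlier points removed. The sets $S_z$ partition $Z+\mathbb R^2_+$. A point $s\in S_z$ lies in $Z+t\Delta$ if and only if $s_1+s_2-z_1-z_2\le t$.

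Keep a list of the minimal points among those already treated. The set $S_z$ is a staircase, and each of its reentrant corners is a listed point that is $\ge z$. So $S_z$ splits into at most $1+j_z$ rectangles, where $j_z$ points leave the list when $z$ is treated. No point leaves twice, so there are at most $2k$ rectangles in all.

A rectangle with sides $a,b\in(0,\infty]$ contributes to the covered area a translate of the function

$$\tfrac12\big[t_+^2-(t-a)_+^2-(t-b)_+^2+(t-a-b)_+^2\big].$$

This function is $C^1$, and its piecewise constant second derivative is at least $-1$. The convexity follows.

Apply this to $\Pi\cap[0,R]^2$, divide by $R^2$ and let $R\to\infty$. We find that $u_\Pi(t)-t^2$ is concave. Then $u_\Pi(t)-(\sqrt3-t)^2$ is concave too. It is nonnegative at $t=2/\sqrt3$ by (1), and at $t=\sqrt3$ trivially, hence also in between. On the first interval the assertion is (1).

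The three unit squares with lower corners $(0,0)$, $(1,0)$, $(0,1)$ tile the plane under $\sqrt3\,\Pi^*$. The part of their union outside $t\Delta$ has area $3-t^2/2$ for $t\le2$ and $(3-t)^2$ for $2\le t\le3$. After rescaling, this gives the reverse inequality for $\Pi^*$. The constants follow by integration and inspection. □

For general $d$ we regard the simplices as sections of orthants. For $z\in\Pi$ put $\hat z=(z,-\sum_i z_i)\in\mathbb R^n$. The *level* of $y\in\mathbb R^n$ is $\sum_i y_i$, and $y$ is *covered* if $y\ge\hat z$ for some $z\in\Pi$. At level $t\ge0$, the inequality $y\ge\hat z$ means $(y_1,\dots,y_d)\in z+t\Delta$.

A *random point of level $t$* has its first $d$ coordinates uniform modulo the lattice of periods. It is uncovered with probability $u_\Pi(t)$. Unfolding a fundamental domain gives, for measurable $\varphi\ge0$,

$$\mathbb E\sum_{z\in\Pi}\varphi(y-\hat z)=\rho\int_{\mathbb R^d}\varphi\Big(s,\,t-\sum_i s_i\Big)ds. \tag{2}$$

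In particular, the expected number of $z$ with $\hat z\le y$ is $M(t)$.

The vertex update of [11] moves a point out of an orthant by lowering one coordinate. We apply this operation to a random point, in the spirit of the deletion method for hypergraphs [22].

**Theorem 2.2** *For every $d\ge1$,*
$$\theta_d\ \ge\ (d+1)\Big(\frac d{d+1}\Big)^d\ >\ \frac{d+1}{e}.$$

*Proof* Suppose $\Pi+\Delta=\mathbb R^d$. Then every point of level at least one is covered. Take $y$ of level $t>1$, and let $\eta>0$. For each of the finitely many $z$ with $\hat z\le y$, choose an index $i$ minimizing $y_i-\hat z_i$, and subtract $y_i-\hat z_i+\eta$ from the $i$th coordinate. All these amounts are computed from the original $y$.

The resulting point has left every orthant that contained $y$. It has entered no other orthant, because no coordinate increased. So its level is below one. Letting $\eta\to0$ gives

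$$t-1\le\sum_{z:\ \hat z\le y}\ \min_i\,(y_i-\hat z_i).$$

The least coordinate of a uniform point of $\Lambda$ exceeds $a\in[0,1/n]$ with probability $(1-na)^d$, so its mean is $1/n^2$. Averaging the last inequality by (2) yields

$$t-1\le\frac{\rho t^d}{d!}\cdot\frac t{n^2}.$$

With $t=n/d$ this reads $\rho/d!\ge n(d/n)^d$. Finally, $(1+1/d)^d<e$. □

The next theorem says that in high dimension no pattern covers noticeably more than independent random points do. We use Harris' inequality [14]: decreasing events in independent real random variables are positively correlated.

**Theorem 2.3** *There is an absolute constant $C$ such that, for every $n\ge2$, every pattern $\Pi\subseteq\mathbb R^{n-1}$ and every $t>0$,*
$$u_\Pi(t)\ge e^{-M(t)}-C\,n^{-1/2}(\ln n)^{3/2}.$$

*Proof* Write $M=M(t)$, $L=\ln n$ and $\eta=L^{3/2}n^{-1/2}$. We may assume $M\le L$, since otherwise $e^{-M}<1/n$. Let $b$ be a random point of level $t(1+(\eta-L)/d)\ge0$. Let $\xi_1,\dots,\xi_n$ be standard exponential variables, independent of each other and of $b$, with average $\bar\xi$. Put $\ell=tL/(dn)$. The points $b+\ell\xi$ and $b+\ell\xi/2$ have levels

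$$T=t\Big(1+\frac{\eta+L(\bar\xi-1)}d\Big),\qquad T'=t\Big(1+\frac{\eta-L/2+(L/2)(\bar\xi-1)}d\Big).$$

Given $\xi$, they are random points of these levels. Given $b$, the event $b+\ell\xi\ge\hat z$ has probability

$$q_z=\exp\Big(-\sum_i(\hat z_i-b_i)_+/\ell\Big),$$

and the event $b+\ell\xi/2\ge\hat z$ has probability $q_z^2$.

For $0\le a\le n/2$ we have $\mathbb Ee^{a(\bar\xi-1)}=e^{-a}(1-a/n)^{-n}\le e^{a^2/n}$. Also $L\le n/2$ and $L^2/n\le\eta$. Hence (2) gives

$$\mathbb E\sum_zq_z=\mathbb EM(T)\le Me^{2\eta},\qquad \mathbb E\sum_zq_z^2=\mathbb EM(T')\le Me^{2\eta}n^{-1/2}.$$

Given $b$, the events $b+\ell\xi\not\ge\hat z$ are decreasing in $\xi$. Apply Harris' inequality to finitely many of them and pass to the limit. The conditional probability that $b+\ell\xi$ is uncovered is then at least

$$\prod_z(1-q_z)\ \ge\ \exp\Big(-\sum_zq_z\Big)-\frac12\sum_zq_z^2,$$

where we used $0\le e^{-q}-(1-q)\le q^2/2$. By Jensen's inequality and the monotonicity of $u_\Pi$,

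$$u_\Pi(t)+\mathbb P(T<t)\ \ge\ \mathbb Eu_\Pi(T)\ \ge\ \exp(-Me^{2\eta})-\tfrac12Me^{2\eta}n^{-1/2}.$$

For $a\ge0$ we have $\mathbb Ee^{a(1-\xi_1)}=e^a/(1+a)\le e^{a^2/2}$. Chernoff's bound therefore gives $\mathbb P(T<t)\le e^{-n\eta^2/(2L^2)}=n^{-1/2}$. The function $a\mapsto\exp(-Me^a)$ is 1-Lipschitz, $\eta$ is bounded, and $M\le L$. Thus $u_\Pi(t)\ge e^{-M}-C\eta$. □

**Corollary 2.4** *For every $d$,*
$$\frac d{d+1}\le\frac{c_{d,1}}{(d!)^{1/d}}\le\Gamma(1+1/d).$$
*Moreover, $c_{d,1}^d/d!\to e^{-\gamma}$ as $d\to\infty$.*

*Proof* The left inequality follows from (1). For the right one we use the random choice of [27]. Take $k^d$ independent uniform points of $[0,k)^d$ and extend them periodically. The expectation of $u_\Pi(t)$ is at most $\exp(-\min(t,k)^d/d!)$, and it vanishes for $t\ge dk$. Integrate and let $k\to\infty$.

Since $\Gamma(1+1/d)^d\to e^{-\gamma}$, it remains to bound the lower limit. Given $\Pi$, let $W$ be a positive random variable with $\mathbb P(W>M(t))=u_\Pi(t)$. Then

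$$c_1(\Pi)^d/d!=(\mathbb EW^{1/d})^d\ge\exp(\mathbb E\ln W),\qquad \mathbb E\ln W=\int_0^\infty\big(\mathbb P(W>a)-1_{\{a<1\}}\big)\frac{da}a.$$

By (1) and Theorem 2.3,
$$\mathbb P(W>a)\ge\max\{0,\ 1-a,\ e^{-a}-Cn^{-1/2}(\ln n)^{3/2}\}.$$
Substitute this bound, which does not depend on $\Pi$. By dominated convergence, the resulting integral tends to $\int_0^\infty(e^{-a}-1_{\{a<1\}})\,da/a=-\gamma$. □

## 3 Scalarizing functions

From now on we also regard $s\in\mathbb R^d$ as a vector of $\mathbb R^n$ with $s_n=0$. Maxima and minima over $i$ run through $1,\dots,n$. Consider the Pascoletti–Serafini problem [19]

$$\tau(s)=\max_{x\in X}\ \min_i\,(f_i(x)-s_i). \tag{$P_s$}$$

We have $D=\{s+t\mathbf 1:s\in\mathbb R^d,\ t\le\tau(s)\}$, and the map $(s,t)\mapsto s+t\mathbf 1$ preserves volume. The frontier is parametrized by $y(s)=s+\tau(s)\mathbf 1$, with inverse $\pi(y)=(y_1-y_n,\dots,y_d-y_n)$. The definition of $\tau$ gives

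$$g(s,z):=\max_i\,(y_i(s)-y_i(z))=\max_i\,(s_i-z_i)+\tau(s)-\tau(z)\ge0. \tag{3}$$

By (3), $\tau$ is nonincreasing and 1-Lipschitz, and $g$ is 2-Lipschitz in each variable. For a nonempty compact set $Z\subseteq\mathbb R^d$ put

$$g_Z(s)=\min_{z\in Z}g(s,z),\qquad g_Z^+(s)=\min_{z\in Z}g(z,s).$$

These functions measure the inner and outer errors along $\mathbf 1$:

$$\begin{aligned}y(s)-t\mathbf 1\in y(Z)-\mathbb R^n_+&\iff t\ge g_Z(s),\\ y(s)+t\mathbf 1\in y(Z)+\operatorname{int}\mathbb R^n_+&\iff t>g^+_Z(s).\end{aligned} \tag{4}$$

By Rademacher's theorem, $\tau$ is differentiable almost everywhere. At such a point define

$$\lambda(s)=\Big(-\partial_1\tau,\dots,-\partial_d\tau,\ 1+\sum_{j\le d}\partial_j\tau\Big)\in\Lambda,\qquad J(s)=\prod_i\lambda_i(s),$$

$$\omega_s(r)=\sup_{\|v\|\le r}|\tau(s+v)-\tau(s)+\langle\lambda(s),v\rangle|=o(r).$$

Set $\beta=1/n$ if $p=1$, and $\beta=1$ if $p=\infty$. Let $U$ be the bounded open set $\{s:0<y(s)<\alpha^0\}$. For $s\in U$, let $\kappa(s)>0$ be the distance from $y(s)$ to the boundary of $[0,\alpha^0]$.

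**Lemma 3.1** *The measure $\mu_p$ is the image of $J^\beta ds$ under $y$. It is carried by the efficient values, and $J=0$ almost everywhere outside $U$. In particular, $\Omega_p(A)=\int_UJ^\beta<\infty$.*

*Proof* The vector $\lambda$ is orthogonal to each $\partial_jy$, and $\det(\partial_1y,\dots,\partial_dy,\mathbf 1)=1$. So $\lambda=\nu/\sum_i\nu_i$ and $ds=(\sum_i\nu_i)\,d\mathcal H^d$. This proves the first assertion.

Suppose $J(s)>0$, and let $a\in A$ satisfy $a\ge y(s)$. Such a point exists because $y(s)\in D$. The segment from $y(s)$ to $a$ lies in $D$, so $\langle\lambda(s),a-y(s)\rangle\le0$, which forces $a=y(s)$. Thus $y(s)$ is efficient and lies in $[0,\alpha^0]$.

On a level set of the Lipschitz function $y_i$, the gradient of $y_i$ vanishes almost everywhere. At those points the normal is a coordinate vector, so $J=0$. Apply this to the levels $0$ and $\alpha^0_i$. □

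If $\tau$ is affine, then $g(s,z)=\psi_\lambda(s-z)$, where

$$\psi_\lambda(v)=\max_iv_i-\langle\lambda,v\rangle=\sum_i\lambda_i\big(\max_jv_j-v_i\big). \tag{5}$$

For a pattern $\Pi$ and $\lambda\in\Lambda$ with $\lambda>0$, put $F_{\lambda,\Pi}(s)=\min_{z\in\Pi}\psi_\lambda(s-z)$. Define a linear map $T_\lambda$ of $\mathbb R^d$ by $(T_\lambda v)_j=\lambda_j(\langle\lambda,v\rangle-v_j)$. By the *$p$-mean* of a function we mean its average if $p=1$ and its supremum if $p=\infty$.

**Lemma 3.2** *The $p$-mean of $F_{\lambda,\Pi}$ over a fundamental domain is*
$$c_p(T_\lambda\Pi)\big(\lambda_1\cdots\lambda_n/\rho(\Pi)\big)^{1/d}.$$

*Proof* The $n$ numbers $\lambda_i(\langle\lambda,v\rangle-v_i+t)$ have sum $t$, and they are all nonnegative exactly when $\psi_\lambda(v)\le t$. So $T_\lambda$ maps $\{\psi_\lambda\le t\}$ onto a translate of $t\Delta$. The proportion of points where $F_{\lambda,\Pi}>t$ is therefore $u_{T_\lambda\Pi}(t)$. It remains to note that
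$$|\det T_\lambda|=\lambda_1\cdots\lambda_d\Big(1-\sum_{j\le d}\lambda_j\Big)=\lambda_1\cdots\lambda_n.\qquad□$$

The next observation removes the influence of distant generators.

**Lemma 3.3** *If $Q$ is a cube, $Z$ is finite and $s\in Q$, then $g_Z(s)\ge g_{(Z\cap Q)\cup\operatorname{bd}Q}(s)$.*

*Proof* If $z\notin Q$, the segment $[s,z]$ contains a point $z'\in\operatorname{bd}Q$. By (3), $g(s,z)=g(s,z')+g(z',z)\ge g(s,z')$. □

The *empirical measure* of a set of at most $N$ points gives mass $1/N$ to each of them.

**Theorem 3.4** *Assume $I:=\Omega_p(A)>0$. Let $Z_N\subseteq\mathbb R^d$ with $1\le|Z_N|\le N$, and put $E_N=\|\min(g_{Z_N},\kappa)\|_{L^p(U)}$. Then:*

(i) $\liminf N^{1/d}E_N\ge c_{d,p}I^{1/p+1/d}$.

(ii) *If $N^{1/d}E_N$ converges to this bound, the empirical measures of $Z_N$ converge weakly to $I^{-1}J^\beta ds$.*

*Both assertions also hold with $g^+$ in place of $g$.*

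*Proof* Write $h=N^{-1/d}$ and fix $0<\eta<I$. By the theorems of Egorov and Lusin, there is a compact set $G\subseteq U\cap\{J>0\}$ on which $\lambda$ is continuous and such that

$$\int_GJ^\beta\ge I-\eta,\qquad \omega(r):=\sup_{s\in G}\omega_s(r)=o(r).$$

Since $\omega(Kh)/h\to0$ for each fixed $K$, we can choose $r=r_N\to0$ with $r/h\to\infty$ and $\omega(r)=o(h)$. Put $\sigma=h(h/r)^{1/d}=o(h)$.

Consider the half-open cubes $Q$ of the grid of side $r$ that meet $G$. In each, choose $s_Q\in Q\cap G$ and write $J_Q=J(s_Q)$. Choose also a $\sigma$-dense subset $Y_Q$ of $\operatorname{bd}Q$ with $O((r/\sigma)^{d-1})$ points. There are $O(r^{-d})$ cubes, so

$$\sum_Q|Y_Q|=O\big(N(h/r)^{1/d}\big)=o(N).$$

Let $k_Q=|Z_N\cap Q|+|Y_Q|$. The pattern $\Pi_Q=((Z_N\cap Q)\cup Y_Q)+r\mathbb Z^d$ has density at most $k_Q/r^d$.

For large $N$ the cubes lie in a fixed compact subset of $U$, so $\kappa\ge2r\ge g_{\operatorname{bd}Q}$ on $Q$. For $s,z$ in the closure of $Q$ we have $|g(s,z)-\psi_{\lambda(s_Q)}(s-z)|\le2\omega(r)$. Lemma 3.3 now gives

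$$\min(g_{Z_N},\kappa)\ \ge\ F_{\lambda(s_Q),\Pi_Q}-2\sigma-2\omega(r)\quad\text{on }Q.$$

By Lemma 3.2, the $p$-mean of the left side over $Q$ is at least

$$c_{d,p}(J_Qr^d/k_Q)^{1/d}-o(h), \tag{6}$$

uniformly in $Q$. Put $b_Q=J_Q^\beta r^d$ and $t_Q=Ik_Q/(Nb_Q)$. The cubes cover $G$ and lie in its $r$-neighbourhood. Hence, for every bounded uniformly continuous $\varphi$,

$$\sum_Qb_Q\varphi(s_Q)\to\int_G\varphi J^\beta,\qquad\text{and also}\qquad\sum_Qb_Qt_Q\le I+o(1). \tag{7}$$

Let $p=1$. Summing (6) gives
$$E_N/h\ge c_{d,1}I^{1/d}\sum_Qb_Qt_Q^{-1/d}-o(1).$$
Taylor's formula shows that $t^{-1/d}\ge1+(1-t)/d+(1-t)_+^2/(2d)$ for $t>0$. With (7) we obtain

$$E_N/h\ \ge\ c_{d,1}I^{1/d}\Big(I-2\eta+\frac1{2d}\sum_Qb_Q(1-t_Q)_+^2\Big)-o(1).$$

Let $p=\infty$. Then (6) and (7) give

$$E_N/h\ge c_{d,\infty}\big(I/\min_Qt_Q\big)^{1/d}-o(1),\qquad \min_Qt_Q\le\frac I{I-\eta}+o(1).$$

In both cases (i) follows on letting $\eta\to0$.

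Under the hypothesis of (ii), the same estimates yield
$$\limsup_{N\to\infty}\sum_Qb_Q(1-t_Q)_+^2\le4d\eta.$$
For $p=\infty$ they even force $\liminf\min_Qt_Q\ge1$. Let $\varphi:\mathbb R^d\to[0,1]$ be uniformly continuous. By (7) and the Cauchy–Schwarz inequality,

$$\frac1N\sum_{z\in Z_N}\varphi(z)\ \ge\ \frac1I\sum_Qb_Qt_Q\varphi(s_Q)-o(1)\ \ge\ \frac1I\Big(\int_U\varphi J^\beta-\eta-\sqrt{4d\eta I}\Big)-o(1).$$

Let $\eta\to0$, and apply the result to both $\varphi$ and $1-\varphi$. Since $|Z_N|\le N$, this proves (ii).

Apart from $I=\int_UJ^\beta$, the proof used only (3), the fact that $U$ is bounded and open, and the continuity and positivity of $\kappa$. The function $s\mapsto-\tau(-s)$ also satisfies (3). Its vector $\lambda$ at $-s$ is $\lambda(s)$, and its function $g$ at $(-s,-z)$ equals $g(z,s)$. Applying the proof to it, with $-U$ and $-Z_N$, gives the assertions for $g^+$. □

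## 4 Solving problem (VP)

Choose $R>0$ with $A\subseteq[0,R]^n$ and put $B=[-R,R]^d$, so that $\pi([0,\alpha^0])\subseteq B$. Fix a pattern $\Pi$ and a number $\delta\in(0,1)$. The following construction estimates the normals on a coarse grid and fits a copy of $\Pi$ to each of them.

**Procedure (Z).** Divide $B$ into $k^d$ cubes of side $r=2R/k$, where $k=\lceil N^{1/(2d)}\rceil$. For a cube $Q$ with lowest vertex $s^0$, obtain $s^j$ from $s^{j-1}$ by adding $r$ to the $j$th coordinate. Put

$$\lambda^Q_j=\frac{\tau(s^{j-1})-\tau(s^j)}r\quad(j\le d),\qquad \lambda^Q_n=1-\sum_{j\le d}\lambda_j^Q.$$

Then $\lambda^Q\in\Lambda$, because $\tau$ is nonincreasing and 1-Lipschitz. Set

$$w^Q=(1-\delta)\lambda^Q+\frac\delta n\mathbf 1,\qquad J_Q=\prod_iw^Q_i,\qquad S=\sum_QJ_Q^\beta r^d.$$

Let $\Pi_Q$ be the positive dilate of $T_{w^Q}^{-1}\Pi$ with density $(1-\delta)NJ_Q^\beta/S$. The output is $Z_N=\bigcup_Q(\Pi_Q\cap Q)$.

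To describe its quality, define

$$I_\delta=\int_B\prod_i\big((1-\delta)\lambda_i(s)+\delta/n\big)^\beta ds.$$

Before taking the power $\beta$, the product differs from $J(s)$ by at most $2\delta$. Therefore

$$|I_\delta-\Omega_p(A)|\le(2\delta)^\beta(2R)^d. \tag{8}$$

**Lemma 4.1** *Put $a_p=(1-\delta)^{-1-1/d}c_p(\Pi)I_\delta^{1/p+1/d}$. Then $|Z_N|=(1-\delta+o(1))N$, and the following hold.*

(i) *For $p=1$, $\ \limsup N^{1/d}\|g_{Z_N}\|_{L^1(B)}\le a_1$.*

(ii) *For $p=\infty$ and any $\eta>0$, there are sets $Y_N$ of $o(N)$ points such that $g_{Z_N\cup Y_N}\le(a_\infty+2\eta)N^{-1/d}$ on $B$ for large $N$.*

*The same holds for $g^+$, with $c_p(-\Pi)$ in place of $c_p(\Pi)$.*

*Proof* Let $h=N^{-1/d}$, so that $r\to0$ and $r/h\to\infty$. At each point $s$ where $\tau$ is differentiable, the vector $\lambda^Q$ of a cube containing $s$ tends to $\lambda(s)$. Hence $S\to I_\delta$.

Define $F_N=F_{w^Q,\Pi_Q}$ on $Q$. Since $w^Q\ge(\delta/n)\mathbf 1$, each $h^{-1}\Pi_Q$ is the image of $\Pi$ under a linear map that is bounded, together with its inverse, uniformly in $Q$ and $N$. Also $(\delta/n)\|v\|\le\psi_{w^Q}(v)\le2\|v\|$. So there is a constant $K$ such that $\Pi_Q$ has a fundamental domain of diameter at most $Kh$, and the minimum defining $F_N(s)$ is attained within distance $Kh$ of $s$.

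As $r/h\to\infty$, point counts and $p$-means on $Q$ agree with their periodic values up to a uniform factor $1+o(1)$. This gives the size of $Z_N$. With Lemma 3.2 it also gives

$$\|F_N\|_{L^p(B)}/h\ \to\ (1-\delta)a_p. \tag{9}$$

Every point of $B$ is within $O(h)$ of $Z_N$, so $g_{Z_N}/h$ is uniformly bounded on $B$.

Outside a set of measure $O(h/r)$, the point $s$ is farther than $Kh$ from the boundary of its cube. The minimizer $z$ for $F_N(s)$ then belongs to $Z_N$. By (5) and the inequality $(1-\delta)\lambda^Q\le w^Q$, for almost every such $s$,

$$g_{Z_N}(s)\le\psi_{\lambda(s)}(s-z)+\omega_s(Kh)\le\frac{F_N(s)}{1-\delta}+nKh\,\|\lambda(s)-\lambda^Q\|+\omega_s(Kh).$$

Thus $(g_{Z_N}-F_N/(1-\delta))_+/h\to0$ in measure. Together with (9) and the uniform bound, this proves (i).

For $p=\infty$, it shows that $\{s\in B:g_{Z_N}(s)>(a_\infty+\eta)h\}$ has measure $o(1)$. Let $Y_N$ be a maximal subset of $\{s\in B:g_{Z_N}(s)>(a_\infty+2\eta)h\}$ with mutual distances at least $\eta h$. The open balls of radius $\eta h/2$ around its points are disjoint, and $g_{Z_N}>(a_\infty+\eta)h$ on them. At least a fraction $2^{-d}$ of each ball lies in $B$. Hence $|Y_N|=o(h^{-d})$. By maximality, $g_{Y_N}\le2\eta h$ wherever $g_{Z_N}>(a_\infty+2\eta)h$ in $B$. This proves (ii).

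For $g^+$, repeat the proof with $\min_{z\in\Pi_Q}\psi_{w^Q}(z-s)=F_{w^Q,-\Pi_Q}(-s)$ in place of $F_N(s)$. □

**Lemma 4.2** *The following assertions hold.*

(i) *For nonempty finite sets $P\subseteq A\cap\operatorname{bd}D$ and $V\subseteq\operatorname{bd}D$,*
$$\operatorname{err}_p(P^\diamond)\ge\|\min(g_{\pi(P)},\kappa)\|_{L^p(U)},\qquad \operatorname{err}_p(O(V))\ge\|\min(g^+_{\pi(V)},\kappa)\|_{L^p(U)}.$$

(ii) *Let $Z$ be nonempty and finite, let $x^z$ solve $(P_z)$, and put $P=\{f(x^z):z\in Z\}$ and $V=y(Z)$. Then $P\subseteq A\cap\operatorname{bd}D$ and*
$$\operatorname{err}_p(P^\diamond)\le\|g_Z\|_{L^p(B)},\qquad \operatorname{err}_p(O(V))\le\|g^+_Z\|_{L^p(B)}.$$

*Proof* (i) Let $s\in U$. By (4), $y(s)-t\mathbf 1$ lies in $A^\diamond\setminus P^\diamond$ for $0\le t<\min(g_{\pi(P)}(s),\kappa(s))$. The distance from $y(s)$ to $P^\diamond$ is at least $g_{\pi(P)}(s)$. Likewise, for $0<t\le\min(g^+_{\pi(V)}(s),\kappa(s))$, the point $y(s)+t\mathbf 1$ lies in $O(V)$ and has distance $t$ from $D$. Integrate over $s$, or take the supremum.

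(ii) We have $f(x^z)\ge y(z)$, so $f(x^z)\notin\operatorname{int}D$. Any $b\in A^\diamond$ has the form $y(s)-t\mathbf 1$ with $s\in B$ and $t\ge0$. It belongs to $P^\diamond$ if $t\ge g_Z(s)$. In any case it is within $g_Z(s)$ of the point $(b-g_Z(s)\mathbf 1)_+\in P^\diamond$.

Any point of $O(V)\setminus A^\diamond$ has the form $y(s)+t\mathbf 1$ with $s\in B$ and $0<t\le g_Z^+(s)$. It is within $t$ of $y(s)_+\in A^\diamond$. The bounds follow. □

We can now prove the main result.

**Theorem 4.3** *Let $A\subseteq\mathbb R^n_+$ be nonempty and compact, and let $p\in\{1,\infty\}$. Let $E^{\rm in}_N$ and $E^{\rm out}_N$ be the infima of $\operatorname{err}_p$ over inner polyhedra with at most $N$ generators and over outer polyhedra with at most $N$ cuts, respectively. Then*

$$\lim_{N\to\infty}N^{1/d}E_N^{\rm in}=\lim_{N\to\infty}N^{1/d}E_N^{\rm out}=c_{d,p}\,\Omega_p(A)^{1/p+1/d}.$$

*If $\Omega_p(A)>0$, then for every sequence of such polyhedra that attains this limit, the empirical measures of the generators, or of the cuts, converge weakly to $\mu_p/\Omega_p(A)$.*

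*Proof* The lower estimate is trivial if $\Omega_p(A)=0$. Otherwise it follows from Lemma 4.2(i) and Theorem 3.4(i).

The sets in Lemma 4.1 have at most $N$ points for large $N$. By Lemma 4.2(ii), $\limsup N^{1/d}E_N^{\rm in}\le a_p$. Let $\delta\to0$, using (8), and take the infimum over $\Pi$. The outer case is the same, since $-\Pi$ also runs through all patterns.

The last assertion follows from Lemma 4.2(i) and Theorem 3.4(ii), by taking images under the continuous map $y$ and using Lemma 3.1. □

This also determines the asymptotic size of the smallest $\epsilon$-Pareto set in the sense of [18]. Note that $\Omega_p$ is invariant under translations, so it is defined for every nonempty compact set.

**Corollary 4.4** *Let $A\subseteq\operatorname{int}\mathbb R^n_+$ be nonempty and compact. Let $N(\epsilon)$ be the least size of a set $P\subseteq A$ with $A\subseteq(1+\epsilon)P^\diamond$. Then, with the logarithm taken componentwise,*
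$$\lim_{\epsilon\to0}\epsilon^dN(\epsilon)=d!\,\theta_d\,\Omega_\infty(\ln A).$$

*Proof* In general, $\operatorname{err}_\infty(P^\diamond)$ is the least $t\ge0$ with $A\subseteq P+t\mathbf 1-\mathbb R^n_+$. Form $E_N^{\rm in}$, with $p=\infty$, for a translate of $\ln A$ lying in $\mathbb R^n_+$. If $N(\epsilon)$ is bounded, then $E_N^{\rm in}=0$ for large $N$, and both sides vanish by Theorem 4.3. Otherwise combine that theorem with $E^{\rm in}_{N(\epsilon)}\le\ln(1+\epsilon)\le E^{\rm in}_{N(\epsilon)-1}$. □

For the volume, the construction needs no knowledge of $A$ except the bound $R$. It gives the following method.

**Step 1.** Solve $(P_s)$ at the $(k+1)^d$ vertices of the grid of Procedure (Z).

**Step 2.** Compute $Z_N$ by Procedure (Z) with $\beta=1/n$.

**Step 3.** Solve $(P_z)$ for all $z\in Z_N$. Return the weakly efficient solutions $x^z$, their set of values $P_N$, and the cuts $V_N=y(Z_N)$.

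**Theorem 4.5** *Given $n$, $R$ and $\eta>0$, one can choose $\Pi$ and $\delta$ so that the following holds for every problem (VP) with compact outcome set $A\subseteq[0,R]^n$, provided the scalar problems are solved exactly. For large $N$ the method solves at most $N$ scalar problems, in two batches, and*
$$\limsup_{N\to\infty} N^{1/d}\operatorname{err}_1(P_N^\diamond)\le c_{d,1}\Omega_1(A)^{n/d}+\eta.$$
*The run with $-\Pi$ gives the same bound for $O(V_N)$. For $n\le3$, a single run gives both bounds.*

*Proof* The number of scalar problems is $O(\sqrt N)+(1-\delta+o(1))N$. By Lemmas 4.1(i) and 4.2(ii), the upper limit is at most $a_1$. By (8) and the bound $\Omega_1(A)\le(2R)^d$, it suffices to take $\delta$ small and $c_1(\Pi)$ close to $c_{d,1}$, independently of $A$. For $n\le3$, the optimal patterns $\mathbb Z$ and $\Pi^*$ satisfy $\Pi=-\Pi$. □

Two comments on the method are in order.

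(a) *Certificate.* The volume of $O(V_N)\setminus P_N^\diamond$ can be computed from the output and the ideal point. For $n\le3$, its asymptotic coefficient is within $2\eta$ of the least possible for $N$ generators and $N$ cuts.

(b) *Hausdorff distance.* The sets $Y_N$ in Lemma 4.1(ii) are chosen with knowledge of $\tau$. We therefore do not claim an analogue of Theorem 4.5 for $p=\infty$.

## 5 Examples

### 5.1 Biobjective problems

Let $A$ be the graph of a decreasing $C^1$ function $\phi\ge0$ on a compact interval of $\mathbb R_+$. Then $\mu_1=\sqrt{-\phi'(t)}\,dt$, which is the density found in [2]. The least hypervolume deficit is
$$\Big(\tfrac12\Big(\int\sqrt{-\phi'}\,\Big)^2+o(1)\Big)N^{-1}.$$

### 5.2 Three-objective problems

Let $A=\Lambda$. Then $\Omega_1=1/2$ and $\Omega_\infty=1/18$. The least errors in volume and in Hausdorff distance are asymptotic to
$$\frac5{6\sqrt{6N}}\qquad\text{and}\qquad\frac1{\sqrt{6N}}.$$
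In the outcome space, $\Pi^*$ is a multiple of the lattice generated by $(1,1,-2)$ and $(1,-2,1)$. This is the simplex grid of Das and Dennis [6] turned through $30^\circ$. The unturned grid corresponds to the pattern $\mathbb Z^2$, for which $c_1=1$ and $c_\infty=2$. It needs asymptotically $27/25$ times as many points for the same hypervolume, and $4/3$ times as many for the same Hausdorff error.

Now let $A$ be the part of the Euclidean unit sphere in $\mathbb R^3_+$. Hypervolume-optimal points have limit density proportional to $(y_1y_2y_3)^{1/3}$ with respect to area. Here $\Omega_1=\Gamma(2/3)^3/4$, and the least deficit is asymptotic to
$$\frac{5}{24\sqrt3}\,\Gamma(2/3)^{9/2}N^{-1/2}\approx0.47\,N^{-1/2}.$$

### 5.3 Many objectives

Let $A=\Lambda\subseteq\mathbb R^n$. As $\epsilon\to0$, the least number of points giving additive accuracy $\epsilon$ is asymptotic to $\theta_d(n\epsilon)^{-d}$. By Theorem 2.2 and Rogers' bound, this exceeds the volume estimate $(n\epsilon)^{-d}$ by a factor between $n/e$ and $(1+o(1))\,n\ln n$.

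The simplex grid corresponds to $\mathbb Z^d$, for which $c_1=d/2$. For a given small hypervolume deficit it therefore uses $(d/2)^d/c_{d,1}^d$ times the optimal number of points. By Corollary 2.4, this factor is asymptotic to $e^\gamma(e/2)^d/\sqrt{2\pi d}$ as $d\to\infty$. For the random patterns of that corollary, the corresponding factor tends to one.

## 6 Conclusion

For every compact outcome set, the coefficient of $N^{-1/(n-1)}$ in the least error of a free disposal approximation is given by one integral and one universal constant. When the integral is positive, it also prescribes the distribution of the optimal points. When it vanishes, we obtain only the estimate $o(N^{-1/(n-1)})$. All these limits are taken for a fixed problem.

The constants are exact for $n\le3$. For $n\ge4$ they remain unknown in closed form, although their effect on the number of points is now determined as $n\to\infty$: up to a factor $1+o(1)$ for the volume, and up to a factor $O(\ln n)$ for the Hausdorff distance. We leave open the order of $\theta_d$ between $d$ and $d\ln d$.
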